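# Scalable Clustering in Small Memory: Sharp Bit Thresholds for Gaussian Mixture Models with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalable clustering algorithm labels a large dataset from a small summary. This paper determines how small that summary can be in the Gaussian mixture model with outliers of Zhou, Gallivan and Barbu. For $N$ observations and $m=N^{\alpha}$ clusters, 100% accuracy has a sharp memory threshold at $\Psi\, m\log_2N$ bits. The constant $\Psi$ is an explicit function of $\alpha$ and the noise level, and it has three regimes. Below the threshold, every streaming algorithm that outputs the labels during its last pass makes polynomially many errors, whatever the dimension, running time and number of passes. Above it, in dimension at least $C\log N$, an explicit algorithm makes no error, using a bounded number of passes and $O(Nm\log N)$ operations. We also obtain the threshold for every polynomially small error rate, and the exact cost of outliers that cannot be recognized by their norm.

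## 1 Introduction

Large datasets are commonly clustered by reading them a few times while a summary is kept in memory. Motivated by object recognition, Zhou, Gallivan and Barbu (2023) proposed a Gaussian mixture model (GMM) in which the cluster centers and the outliers are standard Gaussian vectors in $\mathbb R^p$. They proved that their algorithm, SCRLM, has 100% accuracy with high probability. SCRLM stores a subsample of order $m\log m$ observations, selects $m$ of them as centers, and labels the data in a final pass. Each center consists of $p$ real numbers, and the guarantee requires $p>256\log N$.

This paper asks how far the summary can be reduced while the guarantee is kept. The cost of describing the centers does not settle the question, because a labeling rule need not contain them. Without noise and outliers, a perfect hash function with $O(m)$ bits would be enough. A lower bound must therefore cover arbitrary rules, including rules that are fitted to the observed data and change while the labels are being produced.

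The contributions are the following.

1. A memory lower bound is proved for streaming algorithms with any number of passes, in any dimension. Its main ingredient is a bound on how many disjoint regions of Gaussian space can be both large and stable under noise.
2. An algorithm is given that matches the lower bound, including its constant, within the running time of SCRLM.
3. The trade-off between memory and accuracy is determined for all polynomially small error rates.
4. The cost of outliers is isolated. It is zero to leading order in the original model, and it is an explicit positive amount when the outliers have the same marginal distribution as the other observations.

Section 2 discusses related work. Section 3 presents the algorithm and the theorems, Section 4 evaluates the thresholds, and Section 5 lists limitations. All proofs are in the appendices.

## 2 Literature Reviews

Sharp thresholds for exact recovery in GMMs are known in terms of the separation between the centers (Chen and Yang, 2021; Ndaoud, 2022), with no restriction on memory. Raghunathan, Krishnaswamy and Jain (2017) learn mixtures from a stream while keeping an estimate of every center. Recent memory lower bounds concern the detection of a planted signal (Garg et al., 2026) or testing whether a mixture differs from a Gaussian (arXiv:2612.42591). These are different tasks from labeling a sample.

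The closest work is on identification from compressed templates. Westover and O'Sullivan (2008) and Tuncel (2009) found how many templates can be told apart at a given storage rate. For Gaussian templates with noise variance $\sigma^2$, at a low rate per coordinate, their result amounts to $(1+\sigma^2)\log_2m$ bits per template. This is the limit $\beta\to0$ of formula (1) below. For the decay of the error probability, Dasarathy and Draper (2011, 2014) gave an achievable exponent and a sphere-packing converse. Merhav (2017) improved the achievable exponent for finite alphabets. In that setting the templates are given and are quantized one at a time. We are not aware of matching bounds there at all error levels.

The noiseless counterparts of our two models are perfect hashing (Fredman and Komlós, 1984) and approximate membership (Carter et al., 1978). The probability that noisy copies of one vector receive the same label was studied for many copies and two labels by Mossel et al. (2006), and for two copies and many labels by Bogdanov and Mossel (2011). Here both numbers grow.

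Our tools come from geometry and coding theory. The lower bound combines Gaussian isoperimetry, the averaging argument of Blichfeldt (1929), and the reliability function of the infinite-bandwidth Gaussian channel (Wyner, 1967). The signatures in the algorithm are winner-take-all codes (Yagnik et al., 2011), and their analysis adapts the random coding and expurgation bounds of Gallager (1965). The radius test that recognizes members of a cluster is taken from SCRLM.

To our knowledge, then, the memory required for exact clustering in this model had not been determined. We determine it with a converse that holds for arbitrary summaries and an algorithm that uses no labels.

## 3 Scalable Clustering in Small Memory

The centers $\mu_1,\dots,\mu_m$ are independent $\mathcal N(0,I_p)$ vectors. The labels $l_1,\dots,l_N\in\{-1,1,\dots,m\}$ are drawn independently with probabilities $w_{-1},w_1,\dots,w_m$. With independent $z_i\sim\mathcal N(0,I_p)$, the observations are

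$$x_i=\mu_k+\sigma_kz_i\ \text{ if } l_i=k>0\ \text{(positives)},\qquad x_i=\tau z_i\ \text{ if } l_i=-1\ \text{(negatives)}.$$

Let $\sigma$ be an upper bound on the $\sigma_k$. The **standard model**, $\tau^2=1$, is that of Zhou et al. (2023). The **matched model** has $\tau^2=1+\sigma^2$, so that a single negative is distributed like a single positive with $\sigma_k=\sigma$.

The number of errors of a labeling $\hat l\in\{-1,1,\dots,m\}^N$ is $\min_\pi|\{i:\hat l_i\ne\pi(l_i)\}|$. Here $\pi$ permutes $\{1,\dots,m\}$ and fixes $-1$.

A **streaming algorithm with $B$ bits** reads $x_1,\dots,x_N$ in order, in any number of passes. Between two observations it is in one of $2^B$ states. In its last pass it outputs $\hat l_i$ before reading $x_{i+1}$. It may use the position $i$, an unlimited read-only random string, and any Borel computation on the current observation. SCRLM, with its numbers stored in finite precision, is such an algorithm.

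### 3.1 Signatures and Certification

The algorithm has constant parameters $R,b,C_0,\eta$ and, in the matched model, $\omega$. Set

$$t=\lceil R\log N/\log b\rceil,\qquad d=\lceil C_0\log N\rceil\ge tb,\qquad \delta=(1-\sigma)/8 .$$

Every observation is truncated to its first $d$ coordinates. Let $\tilde x$ be $x$ with each coordinate rounded to the nearest multiple of $\delta$. Only rounded vectors are stored. Two observations are **neighbors** if $\|\tilde x-\tilde x'\|\le\frac{1+\sigma}{2}\sqrt{2d}$.

Arrange the first $tb$ coordinates in $t$ blocks of length $b$, and write $x_{q,j}$ for entry $j$ of block $q$. The **signature** $v\in\{1,\dots,b\}^t$ of a vector lists the position of the largest entry of each block, with ties broken uniformly at random. The **score** of $x$ against $v$ is

$$\operatorname{sc}(x,v)=\sum_{q=1}^t x_{q,v_q}.$$

Given a sorted table of $m$ signatures, let $h(x)$ be the rank of the first signature with the highest score. This value is replaced by $h(x)=-1$ in the following cases:

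- in the standard model, when $\|x\|^2\le(1+\sigma_{\min}^2/2)d$, where $\sigma_{\min}$ is a lower bound on the $\sigma_k$;
- in the matched model, when all scores are below $\vartheta=\omega\sqrt{2t\log N}$.

Sorting the table saves $\log_2m$ bits per cluster, since the names of the clusters are arbitrary. The rule $h$ is allowed to fail on a few clusters, which are detected and stored separately.

**Algorithm 1 (Clustering by certified signatures).** Steps 2 and 3 treat the leaders in groups of at most $\lceil\eta m\rceil$. Each group takes one pass to load and one pass to process.

1. Find the position of one member of each cluster, called its **leader**, as described in Appendix D.
2. For each leader, add up the rounded vectors of its first $b$ neighbors. Insert the signature of the sum in the sorted table.
3. For each leader $x$, test whether $h(x)\ne-1$ and the observations with $h(x_i)=h(x)$ are exactly the neighbors of $x$. If so, mark the rank $h(x)$ as **certified**. Otherwise keep $\tilde x$ as an **exception**.
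4. Give the $j$-th exception the $j$-th uncertified rank as its label.
5. In the last pass, if $x_i$ is a neighbor of an exception, output that exception's label. Otherwise output $h(x_i)$ if it is a certified rank, and $-1$ if it is not.

### 3.2 Theoretical Guarantees

The following notation is used throughout.

- $\alpha$: the exponent of the number of clusters
- $\beta$: the exponent of the error rate $N^{-\beta}$
- $\gamma$: the standard Gaussian measure
- $\bar\Phi$: the upper tail function of $\mathcal N(0,1)$
- $\kappa=\sqrt{2\log N}$, where $\log$ is the natural logarithm

**Assumption 1.** The constants $\alpha,a\in(0,1)$ and $0<\sigma_{\min}\le\sigma<1$ are fixed, $N\to\infty$, and $m=N^{\alpha+o(1)}$. For $k=1,\dots,m$, we have $w_k\ge a/m$ and $\sigma_{\min}\le\sigma_k\le\sigma$. The algorithm knows $N$, $m$, $\tau$ and these constants.

For $\beta>0$, define in the standard model

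$$R^*(\alpha,\beta)=\begin{cases}\big(\sqrt{(1+\sigma^2)\alpha}+\sigma\sqrt\beta\big)^2, & \beta\le\frac{\sigma^2}{1+\sigma^2}\alpha &\text{(I)}\\[3pt] (1+2\sigma^2)(\alpha+\beta), & \frac{\sigma^2}{1+\sigma^2}\alpha\le\beta\le2\sigma^2\alpha&\text{(II)}\\[3pt] \big(\sqrt\alpha+\sigma\sqrt{2\beta}\big)^2, & \beta\ge2\sigma^2\alpha&\text{(III)}\end{cases}\tag{1}$$

and in the matched model

$$R^*(\alpha,\beta)=\big(\sqrt{(1+\sigma^2)(\alpha+\beta)}+\sigma\sqrt\beta\big)^2.\tag{2}$$

In either model, let

$$\Psi(\alpha,\beta)=R^*(\alpha,\beta)-\alpha .$$

This function is continuous and homogeneous of degree one. The three results below hold in both models.

**Theorem 1 (Lower bound).** *Under Assumption 1, let $w_k=a/m$ and $\sigma_k=\sigma$ for all $k\geq1$, and let $p$ be arbitrary. Fix $0<\beta\le1-\alpha$ and $0<c<\Psi(\alpha,\beta)$. For large $N$, every streaming algorithm with at most $c\,m\log_2N$ bits makes more than $N^{1-\beta}$ errors with probability at least $1-e^{-m}$.*

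**Theorem 2 (Matching algorithm).** *Under Assumption 1, fix $c>\Psi(\alpha,1-\alpha)$. There are parameters for Algorithm 1 and a constant $C$ such that, if $p\ge C\log N$, the algorithm has 100% accuracy with probability $1-o(1)$, using at most $c\,m\log_2N$ bits and at most $C$ passes.*

Thus 100% accuracy has a sharp threshold at $\Psi(\alpha,1-\alpha)\,m\log_2N$ bits. For example, in the standard model with $\alpha\le1/(1+2\sigma^2)$, the optimal number of bits per cluster is asymptotic to

$$2\sigma^2\log_2\frac Nm+2\sigma\sqrt{2\log_2m\,\log_2\frac Nm}.$$

Theorem 1 also shows that allowing $m$ errors does not lower the threshold. The next result shows that the lower bound is tight for larger numbers of errors too.

**Corollary 1 (Memory versus accuracy).** *Under Assumption 1, fix $0<\beta<1-\alpha$ and $c>\Psi(\alpha,\beta)$. There is a constant $C$ such that, if $p\ge C\log N$, a streaming algorithm with $c\,m\log_2N$ bits and at most $C$ passes makes at most $N^{1-\beta}$ errors with probability $1-o(1)$.*

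These results are proved in Appendix D.

### 3.3 Computational Complexity

In each pass, an observation is compared with $O(m)$ stored vectors and signatures, at a cost of $O(\log N)$ each. Each of the $m$ insertions in the table costs $O(m\log N)$. Since the number of passes is bounded, Algorithm 1 uses $O(Nm\log N)$ arithmetic operations. The bound for SCRLM is $O(Nmp\log m)$.

## 4 Numerical Values of the Thresholds

The scale targeted by Zhou et al. (2023), $N\approx10^6$ and $m\approx10^3$, corresponds to $\alpha=1/2$. Their simulations use $\sigma_k$ between $1/16$ and $1/4$. Table 1 evaluates the asymptotic constants at $\alpha=1/2$. It does not report simulations.

| $\sigma$ | Limit $\beta\to0$, both models | 100% accuracy, standard | 100% accuracy, matched |
|---|---|---|---|
| $1/16$ | 0.002 | 0.092 | 0.594 |
| $1/4$ | 0.031 | 0.416 | 0.958 |
| $1/2$ | 0.125 | 0.957 | 1.666 |

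*Table 1: Optimal number of bits per cluster, in units of $\log_2N$.*

At $\sigma=1/4$ in the standard model, exact clustering costs about 13 times as much as clustering with a slowly vanishing error rate. It still needs fewer bits per cluster than the $\log_2m=0.5\log_2N$ bits needed to write one label. Matching the variance of the negatives more than doubles the cost.

## 5 Conclusion

The memory needed to cluster a GMM with outliers has been determined to first order, for exact labels and for every polynomially small error rate. The summary used by SCRLM can be reduced to $(\Psi+\epsilon)\log_2N$ bits per cluster for any $\epsilon>0$, and no streaming algorithm in the model of Section 3 can reach $(\Psi-\epsilon)\log_2N$.

The results have limitations. The constants $b$ and $C$ grow as $c$ approaches the threshold, so no claim is made about the practical performance of Algorithm 1. The lower bound applies to two-pass algorithms and to any fixed ratio $p/\log N$, but we have not shown that it is attained in those cases. Algorithms that spread their output over several passes are outside the model.

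**SUPPLEMENTARY MATERIALS**

Appendix A collects standard facts. Appendix B proves the geometric result behind the lower bound, and Appendix C bounds the number of exceptions. Appendix D completes the proofs.

## References

- Blichfeldt, H. F. (1929). The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.* 101.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1987). Occam's razor. *Inf. Process. Lett.* 24.
- Bogdanov, A. and Mossel, E. (2011). On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory* 57.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Carter, L., Floyd, R., Gill, J., Markowsky, G. and Wegman, M. (1978). Exact and approximate membership testers. *STOC*.
- Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.
- Dasarathy, G. and Draper, S. (2011). On reliability of content identification from databases based on noisy queries. *ISIT*.
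- Dasarathy, G. and Draper, S. (2014). Upper and lower bounds on the reliability of content identification. *Int. Zurich Seminar on Communications*.
- Elias, P. (1974). Efficient storage and retrieval by content and address of static files. *J. ACM* 21.
- Fredman, M. and Komlós, J. (1984). On the size of separating systems and families of perfect hash functions. *SIAM J. Algebraic Discrete Methods* 5.
- Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory* 11.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- *Memory-Sample Tradeoffs in High-Dimensional Statistics.* arXiv:2612.42591.
- Merhav, N. (2017). Reliability of universal decoding based on vector-quantized codewords. arXiv:1609.08868.
- Mossel, E., O'Donnell, R., Regev, O., Steif, J. and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154.
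- Ndaoud, M. (2022). Sharp optimal recovery in the two-component Gaussian mixture model. arXiv:1812.08078.
- Raghunathan, A., Krishnaswamy, R. and Jain, P. (2017). Learning mixture of Gaussians with streaming data. arXiv:1707.02391.
- Shannon, C., Gallager, R. and Berlekamp, E. (1967). Lower bounds to error probability for coding on discrete memoryless channels. *Inf. Control* 10.
- Sudakov, V. and Tsirelson, B. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9.
- Tuncel, E. (2009). Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory* 55.
- Westover, M. B. and O'Sullivan, J. A. (2008). Achievable rates for pattern recognition. arXiv:cs/0509022.
- Wyner, A. (1967). On the probability of error for communication in white Gaussian noise. *IEEE Trans. Inf. Theory* 13.
- Yagnik, J., Strelow, D., Ross, D. and Lin, R. (2011). The power of comparative reasoning. *ICCV*.
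- Zhou, Y., Gallivan, K. A. and Barbu, A. (2023). Scalable clustering: large scale unsupervised learning of Gaussian mixture models with outliers. arXiv:2302.14599.

## Appendix A: Preliminaries

Below, $z$ is a standard Gaussian vector. Four standard facts are used.

**(A1) Tails.** For $x\ge0$, $\bar\Phi(x)\le e^{-x^2/2}$. For fixed $s\ge0$, $\bar\Phi((s+o(1))\kappa)=N^{-s^2+o(1)}$.

**(A2) Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If $\gamma(A)\ge\bar\Phi(x)$, then the set of points within distance $r$ of $A$ has measure at least $\bar\Phi(x-r)$.

**(A3) Neyman–Pearson lemma.** If $\mathbb P(\nu+z\in D)\ge\bar\Phi(x)$, then $\mathbb P(\nu'+z\in D)\ge\bar\Phi(x+\|\nu-\nu'\|)$. Consequently, for disjoint $D$ and $D'$,

$$\max\{\mathbb P(\nu+z\notin D),\ \mathbb P(\nu'+z\notin D')\}\ge\bar\Phi(\|\nu-\nu'\|/2).$$

**(A4) Sorted lists** (Elias, 1974). A sorted list of at most $m$ integers in $[0,U)$, with $U\ge m$, fits in $m\log_2(U/m)+O(m)$ bits. One stores the lowest $\lceil\log_2(U/m)\rceil$ bits of each entry and writes the gaps between the remaining parts in unary.

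Let $n=\lceil(2m/a)\log N\rceil$ and $J=\lceil\log^2N\rceil$. The subsample is the set of positions $S=\{J,2J,\dots,nJ\}$. Since $\alpha<1$, we have $nJ+n\le N$ for large $N$.

**Lemma 1 (Separation).** *If $C_0$ is large enough, the following hold with probability $1-o(1)$.*

1. *Two distinct observations are neighbors exactly when they are positives of the same cluster.*
2. *All truncated observations have norm at most $2\sqrt d$. In the standard model, $\|x_i\|^2\le(1+\sigma_{\min}^2/2)d$ exactly when $l_i=-1$.*
3. *Every cluster meets $S$ and every window of $n$ consecutive positions.*

*Proof.* We argue as in Zhou et al. (2023). Given the labels, each $x_i$ and each $x_i-x_j$ is a centered isotropic Gaussian vector. A difference has variance at most $2\sigma^2$ per coordinate within a cluster, and at least $2$ otherwise.

Apply $\mathbb P(|\chi_d^2/d-1|\ge\epsilon)\le2e^{-d\epsilon^2/8}$ with $\epsilon=\min(\delta,\sigma_{\min}^2/4)$ to these at most $N^2$ vectors. This gives item 2. Rounding changes a distance by at most $\delta\sqrt d$. Rounded distances are therefore at most $(\sigma+2\delta)\sqrt{2d}$ within clusters and at least $(1-2\delta)\sqrt{2d}$ otherwise, which gives item 1.

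A given cluster misses $n$ given positions with probability at most $e^{-na/m}\le N^{-2}$. A union bound gives item 3. ∎

On this event, a rounded observation or a sum of at most $b$ of them has $\ell_1$ norm $O(d)$. Writing its coordinates in unary, as multiples of $\delta$, takes $O(d)$ bits.

## Appendix B: Key Lemmas and Propositions

All statements in this appendix are uniform in $p$. Define

$$\mathcal E(u,\beta)=\begin{cases}2(u+\beta),&0\le u\le\beta,\\(\sqrt u+\sqrt\beta)^2,&u\ge\beta.\end{cases}$$

The next lemma is the known converse for the infinite-bandwidth Gaussian channel (Wyner, 1967). We include a proof, based on the splitting idea of Shannon, Gallager and Berlekamp (1967).

**Lemma 2.** *Fix $u,\beta,r>0$ with $r^2<\mathcal E(u,\beta)$. For large $N$, one cannot find $M\ge N^u$ points $\nu_j$ in a ball of radius $\sigma r\kappa$ and disjoint Borel sets $D_j$ such that $\mathbb P(\nu_j+\sigma z\notin D_j)\le N^{-\beta}$ for all $j$.*

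*Proof.* Suppose such configurations exist for infinitely many $N$. Rescale so that $\sigma=1$, center the ball at $0$, and take $M=\lceil N^u\rceil$. We may increase $r$ to any value below $\sqrt{\mathcal E(u,\beta)}$. After adding a coordinate that the sets $D_j$ ignore, we may assume $\|\nu_j\|=r\kappa$ for all $j$.

Fix $\theta\in(0,1]$ and an integer $K\ge2$. Under hypothesis $j$, let

$$Y_1=\theta\nu_j+z_1,\qquad Y_2=\sqrt{1-\theta^2}\,\nu_j+z_2,$$

with independent standard Gaussian $z_1,z_2$. Then $\theta Y_1+\sqrt{1-\theta^2}\,Y_2\sim\mathcal N(\nu_j,I)$. Let $e_j(y)$ be the probability that this vector is outside $D_j$, given $Y_1=y$.

Any $K$ of the points satisfy $\sum_{i<j}\|\nu_i-\nu_j\|^2\le K^2r^2\kappa^2$. Hence two of them are at squared distance at most $2r^2\kappa^2K/(K-1)$. Apply (A3) to $Y_2$ for this pair. It follows that, for each $y$, fewer than $K$ indices $j$ have $e_j(y)<\epsilon_0$, where

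$$\epsilon_0=\bar\Phi\Big(r\kappa\sqrt{\tfrac{(1-\theta^2)K}{2(K-1)}}\Big).$$

Define $x_0$ by $\bar\Phi(x_0)=2K/M$, so that $x_0=(\sqrt u+o(1))\kappa$. The half-space $A_j=\{y:\langle y,\nu_j\rangle\ge r\kappa x_0\}$ has measure $2K/M$. On $A_j$, the density of $Y_1$ with respect to $\gamma$ under hypothesis $j$ is at least

$$\Lambda=\exp(\theta r\kappa x_0-\theta^2r^2\kappa^2/2)=N^{2\theta r\sqrt u-\theta^2r^2+o(1)}.$$

Averaging the error probabilities gives

$$N^{-\beta}\ge\frac{\Lambda}{M}\sum_j\int_{A_j}e_j\,d\gamma\ge\frac{\Lambda\epsilon_0}{M}\int\Big(\sum_j\mathbf 1_{A_j}-K\Big)d\gamma=\frac{K\Lambda\epsilon_0}{M}.$$

Let $N\to\infty$ and then $K\to\infty$. By (A1),

$$\beta\le(\theta r-\sqrt u)^2+(1-\theta^2)r^2/2 .$$

If $u\ge\beta$, take $r>\sqrt u$ and $\theta=1$, which gives $r\ge\sqrt u+\sqrt\beta$. If $u<\beta$, take $r>2\sqrt u$ and $\theta=2\sqrt u/r$, which gives $r^2\ge2(u+\beta)$. Both contradict $r^2<\mathcal E(u,\beta)$. ∎

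The **core** of a Borel set $D$ is the closed set of centers that $D$ serves reliably:

$$\operatorname{core}_\beta(D)=\{\mu:\mathbb P(\mu+\sigma z\notin D)\le N^{-\beta}\}.$$

The next proposition shows that most regions of any labeling rule have small cores. Write $Q=\mathcal N(0,(1+\sigma^2)I_p)$.

**Proposition 1 (Few large cores).** *Fix $\beta>0$ and $0<R<R^*(\alpha,\beta)$. There is $\alpha'<\alpha$ such that the following holds for large $N$. Let $D_1,\dots,D_m$ be disjoint Borel sets. In the matched model, assume also that $\sum_jQ(D_j)\le N^{-\beta}$. Then fewer than $N^{\alpha'}$ of the sets satisfy $\gamma(\operatorname{core}_\beta(D_j))\ge N^{-R}$.*

*Proof.* Call a core large if its measure is at least $N^{-R}$. By (A1) and (A2), for any $r>0$, the $\sigma r\kappa$-neighborhood of a large core has measure at least

$$\bar\Phi\big((\sqrt R-\sigma r)\kappa\big).\tag{3}$$

*Standard model.* Substitution shows that

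$$\sqrt{R^*}=\sqrt{\alpha-u}+\sigma\sqrt{\mathcal E(u,\beta)}$$

when $u$ equals $\frac{\sigma^2\alpha}{1+\sigma^2}$, $\frac{2\sigma^2\alpha-\beta}{1+2\sigma^2}$ and $0$ in regimes I, II and III respectively. By continuity, we can choose $u,s,r>0$ and $\alpha'$ with

$$s^2+u<\alpha'<\alpha,\qquad r^2<\mathcal E(u,\beta),\qquad s+\sigma r>\sqrt R .$$

By (3), the neighborhood of each large core has measure at least $N^{-s^2+o(1)}$.

If there were at least $N^{\alpha'}$ large cores, the measures of their neighborhoods would add up to at least $N^u$. Some point would then lie in at least $N^u$ of the neighborhoods. From each of the corresponding cores, choose a point within distance $\sigma r\kappa$ of it. These points contradict Lemma 2.

*Matched model.* Increasing $R$ strengthens the claim, so we may write $\sqrt R=\sigma\sqrt\beta+(1+\sigma^2)s$ with $s>0$. By (2), $(1+\sigma^2)s^2<\alpha+\beta$.

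Take $r=\sqrt\beta+\sigma s$, so that (3) equals $N^{-s^2+o(1)}$. By (A3), every $\mu$ within distance $\sigma r\kappa$ of $\operatorname{core}_\beta(D_j)$ satisfies

$$\mathbb P(\mu+\sigma z\in D_j)\ge\bar\Phi\big((r-\sqrt\beta+o(1))\kappa\big)=N^{-\sigma^2s^2+o(1)}.$$

Integrating over $\mu\sim\gamma$ shows that a large core forces $Q(D_j)\ge N^{-(1+\sigma^2)s^2+o(1)}$. So there are at most $N^{(1+\sigma^2)s^2-\beta+o(1)}$ large cores. Any $\alpha'$ strictly between $(1+\sigma^2)s^2-\beta$ and $\alpha$ works. ∎

## Appendix C: Proofs of Score Bounds

In this appendix $\beta=1-\alpha$ and $y=\sqrt{2\log b}$. Note that $b^t\ge N^R$.

We condition on the labels, with all cluster sizes $n_k\ge b$. Let $v^k$ be the signature of the sum of the first $b$ rounded members of cluster $k$, called its **training points**. On the event of Lemma 1 these are the signatures computed by the algorithm, but we do not condition on that event.

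By symmetry, $v^k$ is uniform on $\{1,\dots,b\}^t$. It is independent of the other centers and signatures and of all observations outside cluster $k$. For such an observation $x$,

$$\operatorname{sc}(x,v^k)\ \text{ is centered Gaussian with variance at most }(1+\sigma^2)t.\tag{4}$$

We first show that a signature selects large coordinates of its own center.

**Lemma 3.** *Fix $R>0$ and $\epsilon\in(0,1/2)$. For every sufficiently large fixed $b$, the following hold uniformly in $k$, with $\mu=\mu_k$ and $v=v^k$.*

1. *With probability at least $1-N^{-2}$, $\sum_q(y-\mu_{q,v_q})_+\le\epsilon yt$.*
2. *Each training point $x$ of cluster $k$ satisfies $\operatorname{sc}(x,v)\ge(1-\epsilon)yt$ with probability $1-o(1)$.*

*Proof.* The blocks are independent and identically distributed. Consider one block, drop its index, and put $\Delta=(y-\mu_v)_+$.

Except with probability $2be^{-b/2}$, the average of the rounded training points is within $2$ of $\mu$ in every coordinate. In that case $\mu_v\ge\max_j\mu_j-4$. Also, as $b\to\infty$,

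$$\mathbb P\Big(\max_j\mu_j\le(1-\epsilon/4)y\Big)\le\exp\big(-b^{\,1-(1-\epsilon/4)^2+o(1)}\big).$$

So $\mathbb P(\Delta>\epsilon y/2)$ decays faster than every power of $b$.

Let $A=(1+2/R)/\epsilon$. Since $e^{2Ay\Delta}\le1+\sum_je^{2Ay(y-\mu_j)}$, we have $\mathbb Ee^{2Ay\Delta}\le b^{O(1)}$. Applying the Cauchy–Schwarz inequality on the event $\Delta>\epsilon y/2$ gives, for large $b$,

$$\mathbb Ee^{Ay(\Delta-\epsilon y/2)}\le2.\tag{5}$$

By Markov's inequality, item 1 fails with probability at most $(2b^{-A\epsilon})^t\le b^{-2t/R}\le N^{-2}$.

For item 2, let $\bar x$ be the unrounded average of the training points in the block. Then $\mathbb E\|\bar x-\mu\|\le1$. The training points are exchangeable, so

$$\mathbb Ex_v=\mathbb E\bar x_v\ge y-\mathbb E\Delta-1 .$$

By (5) and Jensen's inequality, this is at least $(1-3\epsilon/4)y$ for large $b$. Since $\mathbb Ex_v^2\le2b$ and $t\to\infty$, Chebyshev's inequality completes the proof. ∎

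**Proposition 2 (Few exceptions).** *If $R>R^*(\alpha,1-\alpha)$, then $b$ and $\omega$ can be chosen so that Algorithm 1 stores $o(m)$ exceptions with probability $1-o(1)$.*

*Proof.* We choose $\epsilon$ small and then $b$ large. Let $G$ be the event that Lemma 3(1) holds for all clusters, so $\mathbb P(G)=1-o(1)$. Below we count incidents that can produce exceptions. By Markov's inequality, it suffices to show that their number on $G$ has expectation $o(m)$.

*Matched model.* By (2), we can choose $\omega>\sqrt{1+\sigma^2}$ and $\epsilon$ with $(1-\epsilon)\sqrt R>\omega+\sigma\sqrt\beta$. Note that $yt\ge\kappa\sqrt{Rt}$ and $\vartheta=\omega\kappa\sqrt t$.

There are two kinds of incidents. An observation may score at least $\vartheta$ against the signature of a cluster to which it does not belong. A positive may score below $\vartheta$ against its own signature. Each incident involves at most two clusters. On the event of Lemma 1, a cluster involved in none is certified.

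By (4), the first kind has expected count at most $mN^{1-\omega^2/(1+\sigma^2)}=o(m)$. For the second kind, the $bm$ training points contribute $o(m)$ by Lemma 3(2). On $G$, the score of any other positive against its own signature is at least $(1-\epsilon)yt$ plus a centered Gaussian variable of variance at most $\sigma^2t$. These points contribute at most

$$N^{1-((1-\epsilon)\sqrt R-\omega)^2/\sigma^2}=o(m).$$

*Standard model.* Match the ranks in the table with the clusters, arbitrarily among equal signatures. Call $(k,j)$ with $j\ne k$ a **conflict** if $h$ gives some member $x$ of cluster $k$ the rank of cluster $j$. This requires

$$\operatorname{sc}(x,v^j)\ge\operatorname{sc}(x,v^k).\tag{6}$$

On the event of Lemma 1, a cluster that appears in no conflict is certified. Each observation creates at most one conflict.

By (4) and Lemma 3(2), a training point satisfies (6) for some $j\ne k$ with probability at most

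$$o(1)+mN^{-(1-\epsilon)^2R/(1+\sigma^2)}.$$

This is $o(1)$ for small $\epsilon$, because $R>R^*\ge(1+\sigma^2)\alpha$. The training points therefore contribute $o(m)$.

Now let $x=\mu+\sigma_kz$ be any other member of cluster $k$, and write $v=v^k$ and $v'=v^j$. The vector $z$ is independent of $(\mu,v,v')$. For $\lambda>0$, define

$$\xi_q=\mathbf 1\{v'_q\ne v_q\}\big(\mu_{q,v'_q}+\sigma_kz_{q,v'_q}-y-\sigma_kz_{q,v_q}\big),\qquad W_{x,j}=\exp\Big(\lambda\epsilon yt+\lambda\sum_q\xi_q\Big).$$

On $G$, inequality (6) implies $W_{x,j}\ge1$. We will use that $\min(1,s)\le s^\theta$ and $(s+s')^\theta\le s^\theta+s'^\theta$ for $s,s'\geq 0$ and $\theta\in(0,1]$.

*Regimes I and II: counting observations.* Put

$$\theta=\min\Big\{1,\sqrt{\tfrac{(1+\sigma^2)\beta}{\sigma^2\alpha}}\Big\},\qquad\zeta=1+\sigma^2+\theta\sigma^2,\qquad\lambda=y/\zeta .$$

Then $\beta+\theta\alpha=\theta R^*/\zeta$.

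The variables $g_q=z_{q,v_q}$ are independent standard Gaussians, independent of $(\mu,v,v')$. Given all of these, the variables $z_{q,v'_q}$ with $v'_q\ne v_q$ are still independent standard Gaussians. Moreover, $\mathbb P(v'_q=v_q)=1/b$ and $\mathbb Ee^{\lambda\mu_{q,v'_q}}=e^{\lambda^2/2}$. Independence of the blocks gives

$$\mathbb E[W_{x,j}\mid g]\le e^{\lambda\epsilon yt}\prod_q\Big(b^{-1}+e^{\lambda^2(1+\sigma^2)/2-\lambda y-\lambda\sigma_kg_q}\Big).$$

Take a union bound over $j$ given $g$, raise it to the power $\theta$, and average over $g$:

$$\mathbb P\Big(\max_{j\ne k}W_{x,j}\ge1\Big)\le m^\theta e^{\theta\lambda\epsilon yt}\Big(b^{-\theta}+e^{\theta\lambda^2\zeta/2-\theta\lambda y}\Big)^t\le2^tm^\theta N^{-\theta(1-2\epsilon)R/\zeta}.$$

The last step uses $e^{\theta\lambda^2\zeta/2-\theta\lambda y}=b^{-\theta/\zeta}\ge b^{-\theta}$. Summing over at most $N$ observations bounds the expected count by

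$$m\,2^t\,N^{\theta[R^*-(1-2\epsilon)R]/\zeta+o(1)}.\tag{7}$$

*Regime III: counting pairs of clusters.* Put

$$\theta=\sqrt{2\sigma^2\alpha/\beta}\le1,\qquad\zeta=\theta+2\sigma^2,\qquad\lambda=y/\zeta .$$

Then $\alpha+\theta\beta=\theta R^*/\zeta$. This time, average over $z$ first:

$$\mathbb E[W_{x,j}\mid\mu,v,v']\le e^{\lambda\epsilon yt}\prod_{q:\,v'_q\ne v_q}e^{\lambda(\mu_{q,v'_q}-y)+\lambda^2\sigma^2}.$$

Take a conditional union bound over the non-training members $x$ of cluster $k$, raise it to the power $\theta$, and average:

$$\mathbb P\Big(\max_xW_{x,j}\ge1\Big)\le n_k^\theta e^{\theta\lambda\epsilon yt}\Big(b^{-1}+e^{\theta\lambda^2\zeta/2-\theta\lambda y}\Big)^t\le2^tn_k^\theta N^{-\theta(1-2\epsilon)R/\zeta}.$$

By concavity, $\sum_kn_k^\theta\le m(N/m)^\theta$. Summing over the pairs $(k,j)$ gives (7) again.

Finally, choose $\epsilon$ so that $(1-2\epsilon)R>R^*$. Since $2^t\le2N^{R\log2/\log b}$, the quantity (7) is $o(m)$ for large $b$. ∎

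## Appendix D: Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** By continuity, choose $\beta'\in(0,\beta)$, $R<R^*(\alpha,\beta')$ and $\epsilon\in(0,1/2)$ such that

$$(1-2\epsilon)(R-\alpha)>c .$$

Let $B\le c\,m\log_2N$ be the memory of the algorithm, and fix its random string. For each position and state in the last pass, the output is a Borel function $f:\mathbb R^p\to\{-1,1,\dots,m\}$ of the current observation. These functions form a family $\mathcal F$ of size at most $N2^B$, which does not depend on the data.

Say that $f$ **fits** the centers if, for some permutation $\pi$,

$$\mu_k\in\operatorname{core}_{\beta'}\big(f^{-1}(\pi(k))\big)$$

for at least $(1-\epsilon)m$ indices $k$. In the matched model, require also that $Q(f\ne-1)\le N^{-\beta'}$.

Suppose $f$ fits. By Proposition 1, at most $\epsilon m$ of its cores have measure at least $N^{-R}$. So at least $(1-2\epsilon)m$ centers lie in the union of the other cores. This union is determined by $f$ and has measure at most $mN^{-R}$. The centers are independent, so for large $N$,

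$$\mathbb P(\text{some }f\in\mathcal F\text{ fits})\le N2^B\,2^m\,(mN^{-R})^{(1-2\epsilon)m}\le e^{-2m}.$$

Now fix centers that no $f\in\mathcal F$ fits. For every $f\in\mathcal F$ and every $\pi$, a fresh pair $(x,l)$ satisfies

$$\mathbb P\big(f(x)\ne\pi(l)\big)\ge\epsilon_N:=\min(a\epsilon,\,1-a)\,N^{-\beta'}.$$

Fix $\pi$ and a state, and run the last pass from that state, whether or not the earlier passes lead to it. In this run, the state at position $i$ depends only on $x_1,\dots,x_{i-1}$. Each position therefore gives an error with conditional probability at least $\epsilon_N$. By comparison with a binomial variable and the Chernoff bound, the run makes at most $N\epsilon_N/2$ errors with probability at most $e^{-N\epsilon_N/8}$.

There are $2^Bm!=e^{O(m\log N)}$ choices of the state and $\pi$, and $1-\beta'>\alpha$. Hence, except with probability $e^{-2m}$, all these runs make more than $N\epsilon_N/2>N^{1-\beta}$ errors. The actual last pass is one of them. Since $2e^{-2m}\le e^{-m}$, the theorem follows. ∎

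**Proof of Theorem 2.** Choose $R$ with $R^*(\alpha,1-\alpha)<R<\alpha+c$. Take $b$ and $\omega$ from Proposition 2, and then $C_0$ large enough for Lemma 1 and for $d\ge tb$. The constant $\eta$ is chosen last. We work on the event of Lemma 1. If the algorithm would exceed its budget of memory or passes, it gives up.

*Finding the leaders.* Split $S$ into $O(1/\eta)$ chunks of at most $\eta m\log N$ positions. Treat the chunks in turn as follows, keeping one mark bit for each position of the current chunk.

1. In one pass, hold each element of the chunk during the next $n$ positions, and mark it if no neighbor appears. This marks exactly the negatives. At most $n/J+1=o(m)$ vectors are held at any time.
2. Load the leaders found so far, one group at a time, and mark their neighbors in the chunk.
3. While unmarked elements remain, make a pass that starts with no vector held. When an unmarked element arrives, mark it if it is a neighbor of a held vector. Otherwise, if fewer than $\lceil\eta m\rceil$ vectors are held, make it a leader, hold it and mark it.

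After each pass of item 3, all members of the chunk whose cluster has a leader are marked. So no cluster gets two leaders. Every cluster gets one, because it meets $S$.

Each pass of item 3, except possibly the last one for the chunk, creates $\lceil\eta m\rceil$ leaders. Step 1 of Algorithm 1 therefore takes $O(\eta^{-2})$ passes, and the other steps take $O(\eta^{-1})$. By (A4), the positions of the leaders within $S$ occupy $O(m\log\log N)$ bits.

*Accuracy.* The observations on which $h$ takes a given certified rank form exactly one cluster. Certified clusters therefore have distinct ranks, and the number of exceptions equals the number of uncertified ranks. The members of the remaining clusters are recognized by their stored leaders. A negative is not a neighbor of any exception and has no certified rank. Step 5 thus labels every observation correctly.

*Memory.* By (A4), the table takes

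$$m\log_2(b^t/m)+O(m)=(R-\alpha+o(1))\,m\log_2N$$

bits. The certification marks take $m$ bits. By Proposition 2, the exceptions take $o(m\log N)$ bits with probability $1-o(1)$. The chunk marks, held vectors and running sums take $O(\eta m\log N)$ bits, with a constant independent of $\eta$. For small $\eta$, the total is below $c\,m\log_2N$. ∎

**Proof of Corollary 1.** Choose $\beta'\in(\beta,1-\alpha)$ with $c>\Psi(\alpha,\beta')$. Run Steps 1–4 on the first $N'=\lceil N^{\alpha+\beta'}\rceil$ observations, and apply Step 5 to all $N$.

We have $m=(N')^{\alpha_1+o(1)}$ with $\alpha_1=\alpha/(\alpha+\beta')$. By homogeneity,

$$\Psi(\alpha_1,1-\alpha_1)\log_2N'=(\Psi(\alpha,\beta')+o(1))\log_2N .$$

By Theorem 2, $B\le c\,m\log_2N$ bits therefore suffice to label the first $N'$ observations correctly with probability $1-o(1)$.

It remains to apply the counting argument of Blumer et al. (1987). The rule of Step 5 is determined by the state, so there are at most $T=2^Bm!$ pairs of a rule and a permutation. Given the centers, a pair with error probability above $2\log T/N'$ is correct on all of the first $N'$ observations with probability at most $T^{-2}$. Hence, with probability $1-o(1)$, the learned rule has error probability at most

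$$2\log T/N'=N^{-\beta'+o(1)}.$$

Given the centers, the remaining observations are independent of this rule. By Markov's inequality, it makes at most $N^{1-\beta}$ errors on them with probability $1-o(1)$. ∎
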